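# Lossless Calibration and the Price of Two-Stage Learning for Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online optimization with $m$-strongly convex hitting costs and squared switching costs, where the optimal competitive ratio is $\kappa=\frac12(1+\sqrt{1+4/m})$. Li, Yang and Ren proposed to train a machine learning (ML) optimizer through a downstream calibrator, and observed that this improves the tradeoff between average cost and competitive ratio. We determine the best possible tradeoff and how much of it depends on such training. First, we characterize *all* $c$-competitive algorithms, for every $c\ge\kappa$, by one explicit convex constraint per step. Projection onto this constraint makes any predictor $c$-competitive and leaves every $c$-competitive predictor unchanged. Second, training through this projection converges to the least average cost of any $c$-competitive algorithm. Third, we determine the price of training the predictor alone and calibrating it afterwards. In dimension at least two and for $2\kappa\le c\le c'$, the best calibrator with competitive ratio $c'$ loses a factor
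$$\Theta\big(\sqrt\kappa+\kappa c/c'\big)$$
in average cost against the best $c$-competitive algorithm, in the worst case over distributions. The lower bound holds even with perfect predictions.

## 1. Introduction

A datacenter that adjusts its load, or a generator that follows demand, pays both for a poor operating point and for changing it. Online convex optimization with switching costs models such decisions. For strongly convex hitting costs and squared switching costs, regularized online balanced descent (R-OBD) attains the optimal competitive ratio $\kappa$ [2]. It makes no use of historical data. An ML optimizer does, but it has no worst-case guarantee.

Li, Yang and Ren [1] asked how an ML optimizer should be learned when its actions will pass through a *calibrator* that provides robustness. They argued against the *two-stage* approach, which trains the predictor alone, and proposed to minimize the post-calibration cost. Their calibrator has no bounded competitive ratio under arbitrary predictions. Later calibrators [4, 5] obtain one by keeping the cost within a fixed multiple of an expert's.

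Two basic questions remain.

1. What is the least average cost of a $c$-competitive algorithm, and can it be learned? Training through a calibrator only reaches the algorithms that this calibrator can express.
2. Is calibration-aware training necessary, or would a better calibrator make the two-stage approach work?

The usual consistency–robustness analysis cannot decide either question. With squared switching costs, bounded robustness already rules out nontrivial worst-case consistency [3]. We therefore compare with the best algorithm that meets a given robustness requirement, and we answer both questions.

**A lossless calibrator.** An algorithm is $c$-competitive exactly when, at every step, it could afford to be forced to an arbitrary point at the next step (Theorem 4.1). This is a convex condition on the current action. Projecting onto it gives a layer whose outputs are precisely the $c$-competitive algorithms. In contrast, any method that certifies its ratio by comparison with R-OBD can lose a factor $\Omega(\kappa)$, however it is trained (Lemma 3.1).

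**Learning the optimal tradeoff.** Empirical cost minimization through this layer converges to the exact frontier of average cost versus competitive ratio (Theorem 5.1). Every model along the way is $c$-competitive on all inputs.

**The price of two-stage learning.** We give bounds that match up to absolute constants (Theorems 5.2 and 5.3). At equal robustness the price is $\Theta(\kappa)$, which is also the guarantee obtained by ignoring the predictor. Giving up robustness reduces the price to $\Theta(\sqrt\kappa)$ and no further. As $m\to0$, these factors are $\Theta(m^{-1/2})$ and $\Theta(m^{-1/4})$.

## 2. Problem Formulation

An instance is $s=(x_0,f_1,\dots,f_T)$, and $T$ is not announced. At step $t$ the agent sees $f_t$ and chooses $x_t$ in a closed convex set $\mathcal X\subseteq\mathbb R^d$. A *trajectory* $u$ is a sequence in $\mathcal X$ with $u_0=x_0$. Its step cost and cumulative cost are
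$$\ell_t(u)=f_t(u_t)+\tfrac12\|u_t-u_{t-1}\|^2,\qquad C_t(u)=\sum_{i=1}^t\ell_i(u).$$
Let $\mathrm{OPT}_t=\min_uC_t(u)$ and $\mathrm{OPT}=\mathrm{OPT}_T$. Let $\mu_t$ be the last point of the trajectory attaining $\mathrm{OPT}_t$.

**Assumptions.** Each $f_t:\mathcal X\to[0,\infty)$ is continuous and $m$-strongly convex. As in the competitive analysis of [1, 2], there is no upper bound on its curvature. Note that $m\kappa(\kappa-1)=1$.

The Mahalanobis switching cost of [1], with matrix $Q\preceq\frac\beta2I$, is covered by using the norm $\sqrt{2x^\top Qx}$ and replacing $m$ by $m/\beta$. Our lower bounds concern the isotropic case.

**Performance metrics.** An online algorithm $\pi$ is *$c$-competitive* if $\mathrm{cost}(\pi,s)\le c\,\mathrm{OPT}(s)$ on every instance, with no additive term. Its *average cost* under a distribution $\mathbb P$ is $\mathrm{AVG}(\pi)=\mathbb E\,\mathrm{cost}(\pi,s)$.

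**Definition 1 (Robust benchmarks).** For $c\ge\kappa$, let
$$V_c(\mathbb P)=\inf_\pi\mathrm{AVG}(\pi),\qquad \mathrm{OPT}^{c}(s)=\inf_\pi\mathrm{cost}(\pi,s),$$
where $\pi$ ranges over the $c$-competitive algorithms.

Thus $c\mapsto V_c(\mathbb P)$ is the optimal tradeoff curve, and $\mathbb E\,\mathrm{OPT}^c\le V_c$.

**Definition 2 (Calibrator).** A *predictor* $h$ is any online algorithm. It runs on its own history and produces a trajectory $\tilde x$. A *calibrator* $R$ sees $f_t$ and $\tilde x_t$ before choosing $x_t$, and may use the whole past. It is *$c$-robust* if its cost is at most $c\,\mathrm{OPT}$ for all instances and predictions. We write $R\circ h$ for the combined algorithm.

Randomization does not help. By Jensen's inequality, playing the mean action costs no more than the expected cost, on every input.

## 3. Calibrating Against an Expert

### 3.1 The expert

For $q>0$, define
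$$\mathrm{prox}_t^q(x)=\arg\min_{u\in\mathcal X}\ qf_t(u)+\tfrac12\|u-x\|^2 .$$
Our expert is the trajectory $b_t=\mathrm{prox}_t^\kappa(b_{t-1})$, an optimally tuned form of R-OBD [2]. The established way to obtain ratio $c$ is to keep the cost below $c/\kappa$ times the expert's cost [5].

### 3.2 Limitations

This certificate can exclude almost all of the available improvement.

**Lemma 3.1.** *Let $\mathcal X=\mathbb R^d$, $\kappa\ge24$ and $c\ge2\kappa$. There is an instance $s$ with the following property. Every algorithm whose cost is always at most $c/\kappa$ times the expert's pays at least $\frac{\kappa}{144}\mathrm{OPT}^c(s)$ on $s$.*

The proof is in Appendix E. The order $\kappa$ is the worst possible for such a method, since the expert itself pays at most $\kappa\,\mathrm{OPT}$. The loss arises when the expert is doing much better than its guarantee. The certificate then leaves most of the budget $c\,\mathrm{OPT}$ unused.

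## 4. Lossless Calibration

### 4.1 Safe actions

Let $g_t(z)$ be the least cost of serving the first $t$ steps and then moving to $z$:
$$g_t(z)=\min_u\Big\{C_t(u)+\tfrac12\|u_t-z\|^2\Big\}.$$
With the work function $w_t=g_{t-1}+f_t$, we have
$$g_0(z)=\tfrac12\|x_0-z\|^2,\qquad g_t(z)=\min_{u\in\mathcal X}\Big\{w_t(u)+\tfrac12\|u-z\|^2\Big\}.$$

**Definition 3 (Safety).** A trajectory $x$ is *$c$-safe at time $t$* if
$$C_t(x)+\tfrac12\|x_t-z\|^2\le c\,g_t(z)\qquad\text{for all }z\in\mathcal X.\tag{1}$$
It is *$c$-safe* if this holds at every time.

Given the earlier actions, the choices of $x_t$ that satisfy (1) form the set $\mathcal K_t=\{u\in\mathcal X:F_t(u)\le0\}$, where
$$F_t(u)=C_{t-1}(x)+f_t(u)+\tfrac12\|u-x_{t-1}\|^2+\Phi_t(u),$$
$$\Phi_t(u)=\sup_{z\in\mathcal X}\Big\{\tfrac12\|u-z\|^2-c\,g_t(z)\Big\}.$$
The function $\Phi_t$ is convex. For $c\ge\kappa$, evaluating it is a concave maximization, because $g_t$ is $1/\kappa$-strongly convex (Appendix B).

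### 4.2 The calibrator

**Algorithm 1 (Lossless calibrator $R_c$).** At step $t$, receive $f_t$ and $\tilde x_t$, and play the Euclidean projection of $\tilde x_t$ onto $\mathcal K_t$.

**Theorem 4.1.** *Let $c\ge\kappa$.*

*(a) If a trajectory is $c$-safe at time $t-1$, then $\mathcal K_t$ is compact, convex and nonempty. It contains $\mathrm{prox}_t^c(x_{t-1})$.*

*(b) An online algorithm is $c$-competitive if and only if its trajectory is $c$-safe on every instance.*

*Consequently, $R_c$ is $c$-robust, and $R_c\circ h=h$ for every $c$-competitive $h$.*

The proof is in Appendix A. An adversary could in principle need an arbitrarily long continuation to punish a bad action. The theorem shows that one step always suffices.

Since $R_c$ reproduces any safe trajectory that it is given,
$$\mathrm{OPT}^c(s)=\min\{C_T(v): v\text{ is }c\text{-safe on }s\}.\tag{2}$$
Likewise, for finitely supported $\mathbb P$, the value $V_c(\mathbb P)$ is the optimum of a finite convex program. It has one action and one constraint $C_t(x)+\Phi_t(x_t)\le0$ for each node of the scenario tree.

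### 4.3 Loss function for training

We train on a dataset $\mathcal D$ by minimizing
$$L_{\mathcal D}(h)=\frac1{|\mathcal D|}\sum_{s\in\mathcal D}\mathrm{cost}(R_c\circ h,s).\tag{3}$$
The loss of [1] also penalizes prediction error, in order to control the competitive ratio. That term is unnecessary here.

## 5. Performance Analysis

### 5.1 Average cost of end-to-end training

Consider the statistical model of [1]. Instances drawn from $\mathbb P$ have a fixed length, and $f_t=f(\cdot,y_t)$ for a continuous $f$ and Euclidean contexts $y_t$. Algorithms are understood to be Borel measurable on these instances.

Call a list of predictors $h_1,h_2,\dots$ *dense* if the trajectory of every online algorithm is a limit, in $\mathbb P$-probability, of trajectories from the list. For example, take for each step a ReLU network with rational weights and input $(x_0,y_1,\dots,y_t)$, followed by projection onto $\mathcal X$. These predictors are dense by Lusin's theorem and uniform approximation of continuous functions on compact sets [15].

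**Theorem 5.1.** *Let $c\ge\kappa$, let $\mathrm{OPT}\le B$ almost surely, and let $h_1,h_2,\dots$ be dense. Let $\hat h_N$ minimize (3) over $h_1,\dots,h_N$ on $N$ independent samples. Then $R_c\circ\hat h_N$ is always $c$-competitive, and with probability at least $1-\delta$,*
$$\mathrm{AVG}(R_c\circ\hat h_N)\le\min_{i\le N}\mathrm{AVG}(R_c\circ h_i)+cB\sqrt{\frac{2\log(2N/\delta)}N}.$$
*Moreover, $\mathrm{AVG}(R_c\circ\hat h_N)\to V_c(\mathbb P)$ almost surely.*

The proof is in Appendix C. None of the predictors $h_i$ needs to be competitive on its own.

### 5.2 The price of two-stage training

For finitely supported $\mathbb P$, let $h_{\mathbb P}$ minimize the uncalibrated average cost over all online algorithms. Strong convexity makes it unique on the support. It is the ideal outcome of standalone training.

**Definition 4 (Price of two-stage training).**
$$\Gamma(c,c')=\inf_{R\ c'\text{-robust}}\ \sup_{\mathbb P:\,V_c(\mathbb P)>0}\ \frac{\mathrm{AVG}(R\circ h_{\mathbb P})}{V_c(\mathbb P)}.$$

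Taking $c'>c$ gives the two-stage approach a weaker robustness requirement than its competitor.

Our upper bound uses a second calibrator. It switches between the predictions and the expert, and spreads each handover over $n$ steps. An abandoned leader may become very expensive, so during the handover we continue its trajectory by proximal steps.

**Algorithm 2 (Averaged handover).** Given $\theta\ge1$, set $n=\lceil\min\{\sqrt\kappa,\theta\}\rceil$.

1. Let $L_t=2^{\lfloor\log_2\mathrm{OPT}_t\rfloor}$, with $L_t=0$ if $\mathrm{OPT}_t=0$. Step $t$ is *trusted* if $C_t(\tilde x)\le\theta L_t$. Its *leader* is $\tilde x$ if it is trusted, and $b$ otherwise.
2. A *phase* is a maximal interval of trusted steps or of untrusted steps. Let $j(\tau)$ be the last step of the phase containing $\tau$.
3. The trajectory $\xi^\tau$ equals the leader of step $\tau$ at times $0,\dots,j(\tau)$. Afterwards, $\xi^\tau_t=\mathrm{prox}_t^n(\xi^\tau_{t-1})$. For $\tau\le0$, put $\xi^\tau=\xi^1$ and $j(\tau)=j(1)$.
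4. Play $x_t=\frac1n\sum_{\tau=t-n+1}^t\xi_t^\tau$.

The algorithm is online, since at time $t$ it knows whether $j(\tau)<t$.

**Theorem 5.2.** *There is an absolute constant $K$ with the following property. For every $c'\ge\kappa$, there is a $c'$-robust calibrator such that, for all instances, all predictions and all $c\ge\kappa$,*
$$C_T(x)\le K\Big(\sqrt\kappa+\frac{\kappa c}{c'}\Big)\Big(C_T(\tilde x)+\mathrm{OPT}^c(s)\Big).$$

The proof is in Appendix D. The next theorem, proved in Appendix E, shows that this factor is optimal.

**Theorem 5.3.** *Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $2\kappa\le c\le c'<\infty$. Then, with absolute constants,*
$$\Gamma(c,c')=\Theta\Big(\sqrt\kappa+\frac{\kappa c}{c'}\Big).$$
*The lower bound holds for distributions with quadratic hitting costs on which $h_{\mathbb P}$ outputs the offline optimal actions exactly. It remains true if the calibrator is selected, with knowledge of $\mathbb P$, from any fixed finite family.*

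In the terminology of [1], these predictions have error $\rho=0$. Hence neither more accurate action predictions nor a finite hyperparameter search removes the gap.

The reason is that two instances can share their optimal trajectory and yet require different robust trajectories. The optimal trajectory does not say how urgently a robust algorithm must catch up with it, which gives the term $\sqrt\kappa$. Nor does it say where to go when it is too far away to follow safely, which gives the term $\kappa c/c'$. Training through the calibrator supplies this information.

## 6. Case Study: Datacenter Demand Response

After rescaling, the demand response model of [1] has $f_t(x)=\frac m2\|x-y_t\|^2$ with $m=1/10$, so $\kappa\approx3.70$. For such costs on $\mathbb R^d$, Algorithm 1 has a closed form.

Completing squares gives $g_t(z)=\mathrm{OPT}_t+\frac{k_t}2\|z-\mu_t\|^2$, where $k_0=1$, $\mu_0=x_0$, and
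$$k_t=\frac{k_{t-1}+m}{1+k_{t-1}+m},\qquad \mu_t=\frac{k_{t-1}\mu_{t-1}+my_t}{k_{t-1}+m},$$
$$\mathrm{OPT}_t=\mathrm{OPT}_{t-1}+\frac{k_{t-1}m}{2(k_{t-1}+m)}\|y_t-\mu_{t-1}\|^2 .$$
The update of $k_t$ is increasing and fixes $1/\kappa$, so $k_t>1/\kappa$. Hence $\Phi_t(u)=\frac{\gamma_t}2\|u-\mu_t\|^2-c\,\mathrm{OPT}_t$ with $\gamma_t=ck_t/(ck_t-1)$. The set $\mathcal K_t$ is then the ball with center and radius
$$o_t=\frac{my_t+x_{t-1}+\gamma_t\mu_t}{m+1+\gamma_t},\qquad r_t=\sqrt{\frac{-2F_t(o_t)}{m+1+\gamma_t}}.$$

Calibration takes $O(d)$ time per step. It is differentiable whenever $r_t>0$ and $\tilde x_t$ is off the boundary sphere, so it can be used in backpropagation. On these inputs, the layer can express every algorithm that is $c$-competitive over the class of Section 2.

## 7. Related Works

The ratio $\kappa$, its optimality and the proximal expert are due to Goel et al. [2]. The inequality behind Theorem 4.1(a) is a form of their potential argument. What is new is that it maintains a condition that is also necessary. Our hard instances build on their idea of a long quiet period followed by a surprise.

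Calibration-aware training for this problem was introduced in [1]. Projection layers that reserve a budget for future switching come from [4, 5]. Their constraints are sufficient conditions relative to an expert. They also cover memory and delay, which we do not. Work functions go back to metrical task systems [13], and the aim of overriding a learner only when necessary appears in shielding [14].

The benchmark $\mathrm{OPT}^c$ corresponds to the ideal algorithm of Angelopoulos, Dürr and Melidi [7]. Prediction-specific optimality under a robustness constraint is studied in [8] for ski rental and one-max search. Cameron et al. [9] separate two-stage from end-to-end learning in stochastic optimization through correlations. Our separation already occurs for a deterministic instance, and it is caused by the robustness requirement.

Algorithm 2 uses cost-threshold switching, as in [6], and staggered averaging, as in averaging fixed horizon control [12].

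Bhuyan et al. [11] combine adversarial and stochastic guarantees for quadratic costs with martingale minimizers. Zhang et al. [10] aggregate two algorithms on a bounded domain with additive overheads $O(1)$ and $O(\sqrt{T\log T})$. Such overheads depend on the diameter and are negligible over long horizons. Our results concern the strict per-episode ratio of [1, 5].

## 8. Conclusion

The $c$-competitive algorithms for this problem are exactly the outputs of one convex projection layer, and training through that layer converges to the optimal average cost. Standalone training loses a factor $\Theta(\sqrt\kappa+\kappa c/c')$, even with the best calibrator. Our constants are not optimized, and Theorem 5.1 does not bound the approximation rate or the time needed to minimize (3). Characterizing the competitive algorithms when the curvature is also bounded above remains open.

# Appendix

## A. Proof of Theorem 4.1

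**(a)** The function $F_t$ is lower semicontinuous and strongly convex, so $\mathcal K_t$ is compact and convex. Let $x_t=\mathrm{prox}^c_t(x_{t-1})$. Its objective is $(1+cm)$-strongly convex, so for every $u\in\mathcal X$,
$$cf_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2+\tfrac{1+cm}2\|x_t-u\|^2\le cf_t(u)+\tfrac12\|u-x_{t-1}\|^2.$$
Add $C_{t-1}(x)$ to both sides. On the left use $cf_t\ge f_t$, and on the right use safety at time $t-1$ with $z=u$. This gives
$$C_t(x)+\tfrac{1+cm}2\|x_t-u\|^2\le c\,w_t(u).$$
Since $c\ge\kappa$, we have $1+cm\ge c/(c-1)$. Young's inequality gives
$$\|x_t-z\|^2\le\tfrac c{c-1}\|x_t-u\|^2+c\|u-z\|^2.$$
Therefore
$$C_t(x)+\tfrac12\|x_t-z\|^2\le c\Big(w_t(u)+\tfrac12\|u-z\|^2\Big).$$
Minimizing over $u$ proves (1).

**(b)** Safety at time $T$ with $z=\mu_T$ gives $C_T(x)\le c\,\mathrm{OPT}$.

Conversely, let the algorithm be $c$-competitive, and fix $t$ and $z\in\mathcal X$. Follow $f_1,\dots,f_t$ by one final cost $\frac M2\|\cdot-z\|^2$, where $M\ge m$. The first $t$ actions are unchanged. The optimum is at most $g_t(z)$, and the last step costs the algorithm at least $\frac M{2(M+1)}\|x_t-z\|^2$. Letting $M\to\infty$ gives (1).

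Finally, (1) holds at $t=0$. By (a), $R_c$ is well defined and always safe, hence $c$-robust. If $\tilde x$ is safe, induction on $t$ shows that $\tilde x_t\in\mathcal K_t$ and $x_t=\tilde x_t$. ∎

## B. Distance Estimates

The Moreau envelope of a $\sigma$-strongly convex function is $\frac\sigma{1+\sigma}$-strongly convex. Since $\frac1\kappa+m=\frac1{\kappa-1}$, induction shows that $w_t$ is $\frac1{\kappa-1}$-strongly convex on $\mathcal X$ and that $g_t$ is $\frac1\kappa$-strongly convex. Both attain their minimum $\mathrm{OPT}_t$ at $\mu_t$.

As $C_t(u)\ge w_t(u_t)$, every trajectory $u$ satisfies
$$\|u_t-\mu_t\|^2\le2\kappa\,(C_t(u)-\mathrm{OPT}_t).\tag{4}$$
Taking $z=\mu_t$ in (1), every $c$-safe trajectory $v$ satisfies
$$\|v_t-\mu_t\|^2\le2c\,\mathrm{OPT}_t.\tag{5}$$
The expert $b$ is $\kappa$-safe by Theorem 4.1(a). For $c\ge\kappa$ and $c$-safe $v$, it follows that
$$\begin{aligned}\|\tilde x_t-b_t\|^2&\le4\kappa\, C_t(\tilde x),\\ \|v_t-b_t\|^2&\le8c\,\mathrm{OPT}_t,\\ \|\tilde x_t-v_t\|^2&\le4\kappa\,(C_t(\tilde x)+C_t(v)).\end{aligned}\tag{6}$$
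For $c\ge2\kappa$, a sufficient condition for safety at time $t$ is
$$C_t(v)+\|v_t-\mu_t\|^2\le c\,\mathrm{OPT}_t.\tag{7}$$
Indeed, $\frac12\|v_t-z\|^2\le\|v_t-\mu_t\|^2+\|z-\mu_t\|^2$, while $c\,g_t(z)\ge c\,\mathrm{OPT}_t+\|z-\mu_t\|^2$.

## C. Proof of Theorem 5.1

Competitiveness follows from Theorem 4.1. All calibrated costs lie in $[0,cB]$, so Hoeffding's inequality and a union bound give the displayed estimate. Taking $\delta=N^{-2}$ and using Borel–Cantelli, it remains to show that $\inf_i\mathrm{AVG}(R_c\circ h_i)\le V_c(\mathbb P)$.

**Continuity at safe trajectories.** Fix an instance and a $c$-safe trajectory $x$. Let $\tilde x^k\to x$, and let $x^k$ be the output of $R_c$ on $\tilde x^k$. We prove $x_t^k\to x_t$ by induction on $t$.

Let $F_t^k$ and $\mathcal K_t^k$ be the constraint and the safe set along $x^k$. The function $\Phi_t$ does not depend on past actions. The induction hypothesis therefore gives $F_t^k(x_t)\to F_t(x_t)\le0$.

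Suppose $F_t^k(x_t)>0$. The minimum of $F_t^k$ over $\mathcal X$ is nonpositive by Theorem 4.1(a). Along the segment from its minimizer to $x_t$, the function is finite, convex and lower semicontinuous, so it is continuous there. It is also nondecreasing. Hence it vanishes at some point $u$ of the segment, and strong convexity gives $F_t^k(x_t)\ge\frac12\|x_t-u\|^2$.

In all cases, then,
$$\mathrm{dist}(x_t,\mathcal K_t^k)^2\le2\max\{F_t^k(x_t),0\}\to0.$$
Projection is nonexpansive, so $\|x_t^k-x_t\|\le\|\tilde x_t^k-x_t\|+\mathrm{dist}(x_t,\mathcal K_t^k)\to0$.

**Approximation.** Let $\pi$ be $c$-competitive. By density, some sequence $h_{i_k}$ converges to $\pi$ almost surely. The trajectories of $\pi$ are safe, so $\mathrm{cost}(R_c\circ h_{i_k},s)\to\mathrm{cost}(\pi,s)$ almost surely. Bounded convergence gives $\mathrm{AVG}(R_c\circ h_{i_k})\to\mathrm{AVG}(\pi)$. Take the infimum over $\pi$. ∎

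## D. Proof of Theorem 5.2

We analyze Algorithm 2, writing $\lesssim$ for inequality up to an absolute constant. Note that $n\le2\theta$ and $n\le2\sqrt\kappa$.

**Step 1: short proximal runs.** Let $\xi=\xi^\tau$ and $j=j(\tau)$. For every trajectory $u$ and $j\le t\le\min\{j+n,T\}$, we claim that
$$\sum_{i=j+1}^t\ell_i(\xi)+\tfrac12\|\xi_t-u_t\|^2\le\tfrac32\|\xi_j-u_j\|^2+6n\sum_{i=j+1}^t\ell_i(u).\tag{8}$$
For $i>j$, optimality of the proximal step and Young's inequality give
$$\begin{aligned}\ell_i(\xi)+\tfrac12\|\xi_i-u_i\|^2&\le nf_i(u_i)+\tfrac12\|\xi_{i-1}-u_i\|^2\\&\le\big(1+\tfrac1n\big)\tfrac12\|\xi_{i-1}-u_{i-1}\|^2+2n\,\ell_i(u).\end{aligned}$$
Iterating and using $(1+1/n)^n\le3$ proves (8).

**Step 2: decomposition.** Let $\delta_t=\xi^t_{t-1}-\xi^{t-n}_{t-1}$. Then
$$x_t-x_{t-1}=\frac1n\sum_{\tau=t-n+1}^t(\xi_t^\tau-\xi^\tau_{t-1})+\frac{\delta_t}n .$$
By convexity, $\ell_t(x)\le\frac2n\sum_{\tau=t-n+1}^t\ell_t(\xi^\tau)+\|\delta_t\|^2/n^2$.

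Let $I_\tau=\{t:j(\tau)<t\le\min(\tau+n-1,T)\}$. Separating the terms with $t\le j(\tau)$ gives
$$C_T(x)\le2\,\mathrm{Lead}+2\,\mathrm{Tail}+\mathrm{Drift}_T,\tag{9}$$
where
$$\mathrm{Lead}=\sum_t\ell_t(\xi^t),\qquad\mathrm{Tail}=\frac1n\sum_\tau\sum_{t\in I_\tau}\ell_t(\xi^\tau),\qquad\mathrm{Drift}_{t'}=\frac1{n^2}\sum_{t\le t'}\|\delta_t\|^2.$$
Each $t$ lies in at most $n$ of the sets $I_\tau$. For each phase end $j$, at most $n$ indices $\tau$ have $j(\tau)=j$ and $I_\tau\ne\emptyset$. We use these two counts whenever we sum (8).

**Step 3: geometric sums.** The steps with a given value of $L_t$ form an interval, which we call a *level*. Since $C_t(\tilde x)$ is nondecreasing, the trusted steps of a level precede its untrusted steps. Distinct phases of the same kind therefore end in distinct levels. The positive values of $L_t$ are powers of two, and $L_t\le\mathrm{OPT}_t\le2L_t$. So, for phases of either kind,
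$$\sum_{\text{phase ends }j\le t'}\mathrm{OPT}_j\le4\,\mathrm{OPT}_{t'}.\tag{10}$$

Call $t$ *transitional* if it is among the first $n$ steps of a phase other than the first. Otherwise $\delta_t=0$. A transitional step is among the first $n$ steps of its level or among the first $n$ untrusted steps of its level. Hence
$$\sum_{\text{transitional }t\le t'}\mathrm{OPT}_t\le8n\,\mathrm{OPT}_{t'}.\tag{11}$$

Let $t$ be transitional and $j=j(t-n)$, so that $t-n\le j\le t-1$. By (6) and the definition of trust, both $\|\xi^t_{t-1}-b_{t-1}\|^2$ and $\|\xi_j^{t-n}-b_j\|^2$ are at most $4\kappa\theta\,\mathrm{OPT}_t$. Applying (8) with $u=b$ gives
$$\|\xi^{t-n}_{t-1}-b_{t-1}\|^2\lesssim(\kappa\theta+n\kappa)\,\mathrm{OPT}_t.$$
Thus $\|\delta_t\|^2\lesssim\kappa\theta\,\mathrm{OPT}_t$, and (11) yields
$$\mathrm{Drift}_{t'}\lesssim\frac{\kappa\theta}n\,\mathrm{OPT}_{t'}.\tag{12}$$

**Step 4: robustness.** Considering the last trusted step gives $\mathrm{Lead}\le(\theta+\kappa)\mathrm{OPT}$.

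To bound $\mathrm{Tail}$, apply (8) with $u=b$. The initial squared distance is zero after an untrusted phase. It is at most $4\kappa\theta\,\mathrm{OPT}_j$ after a trusted phase ending at $j$. By (10),
$$\mathrm{Tail}\lesssim\kappa\theta\,\mathrm{OPT}+nC_T(b)\lesssim\kappa\theta\,\mathrm{OPT}.$$
With (9) and (12), Algorithm 2 is $K_0\kappa\theta$-robust for an absolute constant $K_0$.

**Step 5: comparison with the predictions.** Let $v$ attain (2), and put $A=C_T(\tilde x)$ and $Y=C_T(v)$. Let $t^\circ$ be the last untrusted step, or $0$ if there is none. Put $E=\mathrm{OPT}_{t^\circ}$. Then $\theta E\le2A$. We bound the terms of (9) in turn.

- We have $\mathrm{Lead}\le A+\kappa E$.
- After a trusted phase, apply (8) with $u=\tilde x$, which has initial distance zero. After an untrusted phase ending at $j\le t^\circ$, apply it with $u=v$, which has initial squared distance at most $8c\,\mathrm{OPT}_j$. By (10), $\mathrm{Tail}\lesssim cE+n(A+Y)$.
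- By (12), $\mathrm{Drift}_{t^\circ}\lesssim\kappa A/n$.
- At most $n$ transitional steps $t$ follow $t^\circ$. For each of them, $\xi^t=\tilde x$ and $j(t-n)\le t^\circ$. The same choice of $u\in\{\tilde x,v\}$ in (8), together with the last bound in (6), gives $\|\delta_t\|^2\lesssim cE+(n+\kappa)(A+Y)$. These steps add $O\big(cE+(1+\kappa/n)(A+Y)\big)$ to the drift.

Since $c\ge\kappa$ and $\kappa/n\le\sqrt\kappa+\kappa/\theta$, we obtain
$$C_T(x)\lesssim cE+\Big(n+\frac\kappa n\Big)(A+Y)\lesssim\Big(\sqrt\kappa+\frac c\theta\Big)(A+Y).$$
If $c'\ge K_0\kappa$, take $\theta=c'/(K_0\kappa)$. Otherwise play $b$, which is $c'$-robust and costs at most $\kappa A\le K_0(\kappa c/c')A$. ∎

## E. Proofs of Lemma 3.1 and Theorem 5.3

### E.1 A family of instances

Assume $\kappa\ge24$ and $c\ge2\kappa$. Then $m\le2/\kappa^2$. Let $T=\lceil\kappa\rceil$ and $x_0=0$. Write $x^{(i)}$ for the $i$-th coordinate of $x$ and $e_i$ for the $i$-th unit vector.

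Suppose first that every hitting cost is $\frac m2\|x\|^2$. The least cost of ending at $x$ at time $T$ is then $\frac\lambda2\|x\|^2$ for some $\lambda$. A *ramp*, which moves from $0$ to $x$ in $k$ equal steps, costs at most $\frac12(\frac1k+mk)\|x\|^2$. Appendix B and the ramp with $k=T$ give
$$\frac1\kappa\le\lambda\le\frac1T+mT\le\frac5\kappa\le\frac14 .$$

Choose $\varepsilon>0$, a time $t_0<T$, a point $a$, and an affine function $p$ with $p(a)=0$. Define
$$f_t(x)=\tfrac m2\|x\|^2+\varepsilon\,\mathbf 1[t=t_0]\qquad(t<T),$$
$$f_T(x)=\tfrac m2\|x\|^2+\tfrac\lambda2\|x-2a\|^2+\tfrac12p(x)^2.$$
For $t<T$, we have $\mu_t=0$ and $\mathrm{OPT}_t=\varepsilon\,\mathbf 1[t\ge t_0]$. Also,
$$w_T(x)=\varepsilon+\lambda\|a\|^2+\lambda\|x-a\|^2+\tfrac12p(x)^2.$$
Hence $\mu_T=a$ and $\mathrm{OPT}=\varepsilon+\lambda\|a\|^2$, and *the offline optimal trajectory does not depend on $p$*. A calibrator that receives this trajectory as its predictions therefore chooses $x_{T-1}$ independently of $p$. Its last step costs at least
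$$\min_x\Big\{\tfrac12\|x-x_{T-1}\|^2+\tfrac12p(x)^2\Big\}=\frac{p(x_{T-1})^2}{2(1+\|\nabla p\|^2)}.\tag{13}$$

Put $r=\sqrt{c/3}$. If $\varepsilon=t_0=1$, any $T$-step ramp to a point of norm $r$ is $c$-safe at all times $t<T$. Indeed, the left side of (7) is at most $1+\frac98r^2\le c$.

### E.2 Proof of Lemma 3.1

Take $\varepsilon=t_0=1$, $a=re_1$ and $p(x)=r-x^{(1)}$. The $T$-step ramp to $a$ costs at most $1+5r^2/\kappa\le3c/\kappa$. It ends at $\mu_T$, so it also satisfies (7) at time $T$. Thus $\mathrm{OPT}^c\le3c/\kappa$.

If the last cost is replaced by $\frac M2\|x\|^2$, the expert stays at $0$ and pays $1$. Letting $M\to\infty$, the assumed guarantee forces $\frac12\|x_{T-1}\|^2\le c/\kappa\le c/24$. That is, $\|x_{T-1}\|\le r/2$. By (13), the algorithm pays at least $r^2/16=c/48$ on the original instance. ∎

### E.3 Proof of Theorem 5.3

**Upper bound.** Take expectations in Theorem 5.2, and use $\mathrm{AVG}(h_{\mathbb P})\le V_c$ and $\mathbb E\,\mathrm{OPT}^c\le V_c$.

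**Lower bound.** Since $V_c\le\kappa\,\mathbb E\,\mathrm{OPT}$, the ratio in Definition 4 is always at least $1/\kappa$. This suffices for $\kappa<24$, so assume $\kappa\ge24$. Fix a $c'$-robust calibrator and give it perfect predictions. With the prediction sequence held fixed, it is a $c'$-competitive algorithm. Its trajectory is therefore $c'$-safe by Theorem 4.1(b).

*First pair of instances.* Let $k=\lceil\sqrt\kappa\rceil$, $t_0=T-k+1$, $\varepsilon=1/\kappa$ and $a=e_1$. The two instances are as follows.

- For $p=0$, the trajectory that stays at $0$ costs $\varepsilon+2\lambda\le11/\kappa$.
- For $p(x)=1-x^{(1)}$, consider the trajectory that stays at $0$ and then ramps to $e_1$ during the last $k$ steps. It costs at most $\varepsilon+\frac1{2k}+\frac{mk}2+\frac\lambda2\le2/\sqrt\kappa$.

Both trajectories satisfy (7). Before $t_0$, both sides vanish. From $t_0$ on, the left side is at most $2\le c\varepsilon$.

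By (5), the calibrator has $x_{T-k}=0$. If $x^{(1)}_{T-1}\ge\frac12$, its switching cost on the first instance is at least $1/(8k)$. Otherwise, (13) shows that it pays at least $1/16$ on the second. So on one of the two instances it pays
$$\Omega(\sqrt\kappa)\cdot\mathrm{OPT}^c.$$

*Second pair of instances.* Let $\varepsilon=t_0=1$, $D=\sqrt{8c'}$, $a=De_1$, and
$$p_\pm(x)=r\big(1-x^{(1)}/D\big)\mp x^{(2)}.$$
Then $p_\pm(a)=p_\pm(\pm re_2)=0$ and $\|\nabla p_\pm\|^2\le2$. On the instance with $p_\pm$, let $v$ be the $T$-step ramp to $\pm re_2$. Its cost satisfies
$$C_T(v)\le1+\frac5\kappa(r^2+2D^2)\le\frac{83c'}\kappa.$$
It is safe before time $T$ by Section E.1. It is also safe at time $T$ by (7), because
$$C_T(v)+r^2+D^2\le1+\tfrac54r^2+\tfrac32D^2\le c+2D^2\le c\,(1+\lambda D^2).$$

By (5), the calibrator has $\|x_{T-1}\|\le\sqrt{2c'}=D/2$. Thus $p_+(x_{T-1})+p_-(x_{T-1})\ge r$, and one of the two terms is at least $r/2$. By (13), the calibrator pays at least $r^2/24=c/72$ on that instance, which is
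$$\Omega(\kappa c/c')\cdot\mathrm{OPT}^c.$$

Let $\mathbb P$ be the point mass on the worst of these four instances. Then $h_{\mathbb P}$ outputs the offline optimum and $V_c(\mathbb P)=\mathrm{OPT}^c$. This proves the lower bound.

**Finite families.** Suppose that the calibrator may be chosen from $N$ candidates. Take the pair that gives the larger bound, and make $J>8\log N$ translated copies of it with distinct initial points. Choose one instance from each copy, independently and uniformly. Let $\mathbb P$ give each chosen instance mass proportional to $1/\mathrm{OPT}^c$.

The initial point identifies the instance, so $h_{\mathbb P}$ is again perfect and $V_c=\mathbb E\,\mathrm{OPT}^c$. For any calibrator, $\mathrm{AVG}/V_c$ is then the mean of its $J$ ratios $\mathrm{cost}/\mathrm{OPT}^c$.

Each candidate has a bad instance in every copy. By Hoeffding's inequality, the probability that fewer than $J/4$ of its bad instances are chosen is at most $e^{-J/8}<1/N$. Hence some choice of $\mathbb P$ retains a quarter of the lower bound for all $N$ candidates at once. ∎
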